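\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\usepackage{float}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\lam{\lambda}
\def\diag{\mathrm{diag}}
\def\tr{\operatorname{tr}}
\def\Hom{\operatorname{Hom}}
\def\End{\operatorname{End}}
\def\Ext{\operatorname{Ext}}
\def\Sym{\operatorname{Sym}}
\def\im{\operatorname{im}}
\def\dv{\operatorname{\underline{dim}}}
\def\fg{\mathfrak g}
\def\fl{\mathfrak l}
\def\fn{\mathfrak n}
\def\fu{\mathfrak u}

\title{Elementary divisors of system matrices with prescribed diagonal blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fiedler pencil of a multivariable state-space system consists of two diagonal pencils and two constant coupling blocks. We determine all lists of elementary divisors that a pencil of this shape can have when its diagonal blocks are fixed, with nonsingular leading coefficients, and its coupling blocks are arbitrary. More generally, we determine all Jordan forms of a complex matrix with prescribed diagonal blocks. The number of blocks, their eigenvalues and their Jordan structure are unrestricted. The answer is a finite criterion: the representation whose highest weight is given by the Weyr characteristics must occur in a product of symmetric and tensor powers indexed by roots of a star-shaped graph. The same criterion describes the elementary divisors of a polynomial system matrix and of its diagonal blocks, provided that the coupling is strictly proper and the sizes and degrees are not fixed in advance.
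\end{abstract}

\section{Introduction}
All matrices in this paper are complex, and $\C[\lam]^{m\times n}$ is the space of $m\times n$ matrix polynomials. A square matrix polynomial is \emph{regular} if its determinant is not the zero polynomial. By its elementary divisors we mean the finite ones. The elementary divisors of a constant square matrix $F$ are those of $\lam I-F$.

The multivariable state-space system
\[
A\Big(\frac{d}{dt}\Big)x(t)=Bu(t),\qquad y(t)=Cx(t)+D\Big(\frac{d}{dt}\Big)u(t),
\]
where $A(\lam)\in\C[\lam]^{n\times n}$ and $D(\lam)\in\C[\lam]^{m\times m}$ have degrees $d_A$ and $d_D$, has the Rosenbrock system matrix
\begin{equation}\label{sys}
\mathcal S(\lam)=\left[\begin{array}{c|c}A(\lam)&-B\\ \hline C&D(\lam)\end{array}\right].
\end{equation}
Extending \cite{AB}, Behera and Bist \cite{BB} associate with $\mathcal S(\lam)$ pencils of the form
\begin{equation}\label{pencil}
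\left[\begin{array}{c|c}L_\sigma(\lam)&\mathcal B\\ \hline \mathcal C&T_\sigma(\lam)\end{array}\right].
\end{equation}
Here $L_\sigma$ and $T_\sigma$ are Fiedler pencils \cite{DDM} of $A$ and $D$, and $\mathcal B,\mathcal C$ are constant. Structured versions are studied in \cite{BB2}.

Three spectral structures meet in (\ref{pencil}): the modes of the system, given by $A(\lam)$, the zeros of the feedthrough $D(\lam)$, and the invariant zeros, given by $\mathcal S(\lam)$. We ask exactly how the two diagonal blocks of (\ref{pencil}) constrain the whole pencil. If $A$ and $D$ have nonsingular leading coefficients, this is the case $k=2$ of the following problem.

\medskip
\noindent\textbf{Problem.} \emph{Given square matrices $F_0,F_1,\dots,F_k$, decide whether some matrix similar to $F_0$ has the diagonal blocks $F_1,\dots,F_k$.}
\medskip

This belongs to the family of completion problems raised by de~Oliveira \cite{Ol75} and surveyed in \cite{Cra}. The version in which only the eigenvalues of $F_0$ are prescribed was studied by de~Oliveira \cite{Ol81} and Silva \cite{Sil}. For the similarity class, Fillmore \cite{Fil} settled the case of $1\times1$ blocks. If just one principal block is prescribed, the answer is given by the interlacing inequalities of de~S\'a \cite{Sa} and Thompson \cite{Tho}. If $k=2$ and the matrix must be block triangular, one obtains Carlson's problem, which is solved by the Littlewood--Richardson rule \cite{Kle,Ful}. Related counting problems over finite fields are treated in \cite{Ram}.

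The closest earlier work is that of Crawley-Boevey \cite{CB01,CB03} on deformed preprojective algebras. It applies to our problem through a quiver of the kind used by Boalch \cite{Boa}. It decides whether there is an irreducible solution, and whether there is a solution once the similarity classes are replaced by their closures. This covers diagonalizable data and generic eigenvalues. It does not say which Jordan forms are attained by reducible solutions. To our knowledge, no criterion for arbitrary data was known, even for two blocks.

In this paper we solve the problem over $\C$ for arbitrary data. We collect the Weyr characteristics of $F_0,\dots,F_k$ in an array $w$, and regard $w$ as the highest weight of a representation $V_w$ of a product of general linear groups. A short subtraction algorithm singles out certain arrays as real or imaginary roots. Theorem~\ref{main} states that the completion exists if and only if $V_w$ occurs in a product
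\[
\Sym^{c_1}V_{\beta_1}\otimes\cdots\otimes\Sym^{c_p}V_{\beta_p}\otimes V_{\gamma_1}\otimes\cdots\otimes V_{\gamma_q},
\]
where the $\beta_i$ are distinct real roots, the $\gamma_j$ are imaginary roots, and each root satisfies a linear trace condition on the eigenvalues. For nonsingular leading coefficients, this describes the pencils (\ref{pencil}) with arbitrary $\mathcal B,\mathcal C$ in all degrees, and the matrices (\ref{sys}) with $d_A=d_D=1$. For (\ref{sys}) with fixed sizes and higher degrees, the condition is necessary but in general not sufficient.

The proof combines \cite{CB01} with Lusztig's constructible functions and semicanonical basis \cite{Lu91,Lu00}. Lemma~\ref{transfer} is a form of the local quiver construction of \cite{CBn,BGV}. Kac--Moody algebras generated by simple modules appear, in a cohomological setting, in \cite{DHS}. The shape of the criterion was suggested by Letellier's formula \cite{Let} for tensor products of unipotent characters.

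Section~\ref{sec:basic} defines the criterion in elementary terms. Section~\ref{sec:quiver} translates the problem into one about quivers, and Section~\ref{sec:strict} solves the latter. Section~\ref{sec:main} contains the main theorem, its consequences for system matrices, and examples.

{\bf Notation.} We write $\Sym^cV$ and $\Lambda^cV$ for symmetric and exterior powers, and $U(\fn)$ for the enveloping algebra of a Lie algebra $\fn$. A rational matrix is \emph{strictly proper} if it vanishes at infinity.

\section{Basic Concepts}\label{sec:basic}
Fix square matrices $F_0,\dots,F_k$ of sizes $n_0,\dots,n_k\ge1$, where $n_0=n_1+\dots+n_k$. For each $s$ choose a list $\xi_{s,1},\dots,\xi_{s,\ell_s}$ of the eigenvalues of $F_s$. Equal terms must be adjacent, and each eigenvalue must appear at least as often as the size of its largest Jordan block. We take $\ell_0\ge2$. A maximal string of equal terms in one list is called a \emph{run}.

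\begin{definition}[Weyr array]
An \emph{array} is a family of integers $b=(b_{s,j})$, $0\le s\le k$, $1\le j\le\ell_s$, whose row sums $|b|_s:=\sum_jb_{s,j}$ satisfy $|b|_0=|b|_1+\dots+|b|_k$. It is \emph{dominant} if it is weakly decreasing along each run. Its \emph{trace} is
\[
\theta(b):=\sum_{s\ge1}\sum_j\xi_{s,j}b_{s,j}-\sum_j\xi_{0,j}b_{0,j}.
\]
The \emph{Weyr array} $w$ is defined as follows. If $\xi_{s,j}$ is the $t$-th term of its run, then $w_{s,j}$ is the number of Jordan blocks of $F_s$ with eigenvalue $\xi_{s,j}$ and size at least $t$.
\end{definition}

Thus $w$ is dominant, $|w|_s=n_s$, and $\theta(w)=\tr F_1+\dots+\tr F_k-\tr F_0$. A nonzero array with nonnegative entries is called a \emph{real root} or an \emph{imaginary root} according to the output of Algorithm~\ref{alg}. The algorithm stops because $|b|_0$ decreases. By Lemma~\ref{roots}, its output does not depend on the choices made.

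\begin{algorithm}[H]
\caption{Recognition of roots.}\label{alg}
\textbf{Input}: a nonzero array $b$ with nonnegative entries.
\begin{algorithmic}
\Loop
\State Sort each row of $b$ into decreasing order.
\State If $|b|_0=1$, return ``real root''.
\State Put $r_s:=b_{s,1}+b_{0,1}-(|b|_0-|b|_s)$ for $s=1,\dots,k$.
\State If all $r_s\le0$, return ``imaginary root''.
\State Choose $s$ with $r_s>0$, and subtract $r_s$ from $b_{s,1}$ and from $b_{0,1}$.
\State If an entry is negative, return ``not a root''.
\EndLoop
\end{algorithmic}
\end{algorithm}

Let $G$ be the group with one factor $GL_r(\C)$ for each run, where $r$ is the length of the run. A dominant nonnegative array $b$ gives one partition for each run. Let $V_b$ be the irreducible representation of $G$ with highest weight $b$. Its character is the product of the Schur polynomials of these partitions, in separate sets of variables.

\begin{definition}[Admissible array]\label{adm}
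The array $w$ is \emph{admissible} if $V_w$ is a direct summand of
\begin{equation}\label{product}
\Sym^{c_1}V_{\beta_1}\otimes\cdots\otimes\Sym^{c_p}V_{\beta_p}\otimes V_{\gamma_1}\otimes\cdots\otimes V_{\gamma_q}
\end{equation}
for some $p,q\ge0$, some $c_i\ge1$, and some dominant roots $\beta_i,\gamma_j$ of trace zero. The $\beta_i$ must be real and distinct. The $\gamma_j$ must be imaginary and may be repeated.
\end{definition}

If $V_w$ occurs in (\ref{product}), then $w$ and $\sum c_i\beta_i+\sum\gamma_j$ have the same sum on every run. So only finitely many products have to be examined, and each test is a computation with Schur polynomials.

We now pass from matrix polynomials to constant matrices. Let $P(\lam)=[P_{st}(\lam)]_{s,t=1}^k$ be a partitioned matrix polynomial. We say that $P$ has \emph{strictly proper coupling} if every $P_{ss}$ is regular and $P_{ss}^{-1}P_{st}$ is strictly proper for $s\ne t$.

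\begin{lemma}\label{model}
If $P(\lam)$ has strictly proper coupling, then there is a partitioned constant matrix that has the elementary divisors of $P$ and whose $s$-th diagonal block has those of $P_{ss}$, for each $s$.
\end{lemma}

\begin{proof}
We use Fuhrmann's polynomial model \cite{Fuh}. For a regular matrix polynomial $Z$, the polynomial vectors $f$ with $Z^{-1}f$ strictly proper form a space $X_Z$ of representatives for the cokernel of $Z$. Multiplication by $\lam$ on the cokernel becomes the operator
\[
F_Zf=\lam f-Z\,c_Z(f),\qquad c_Z(f):=\lim_{\lam\to\infty}\lam Z^{-1}f .
\]
Hence $F_Z$ has the elementary divisors of $Z$.

Let $\Delta=\diag(P_{11},\dots,P_{kk})$. Since $\Delta^{-1}P\to I$ at infinity, $P$ is regular, $X_P=X_\Delta=\bigoplus_sX_{P_{ss}}$ and $c_P=c_\Delta$. Therefore $F_P=F_\Delta-(P-\Delta)c_\Delta$. Here $F_\Delta=\bigoplus_sF_{P_{ss}}$, and the second term has zero diagonal blocks.
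\end{proof}

\section{Quiver modules for system matrices}\label{sec:quiver}
Let $Q$ be a finite quiver without loops, with vertex set $Q_0$, and let $(\alpha_v)$ be the standard basis of $\Z^{Q_0}$. Define a symmetric form by $(\alpha_v,\alpha_v)=2$ and by letting $-(\alpha_v,\alpha_{v'})$ be the number of edges between $v\ne v'$. Let $\fg(Q)$ be the Kac--Moody algebra with this Cartan matrix, with Chevalley generators $e_v,f_v,h_v$ and Weyl group $W$. We use the following facts on its roots \cite[Chapter~5]{Kac}, \cite{Kac80}.

\begin{itemize}
\item[(R1)] Real roots are the $W$-conjugates of the $\alpha_v$, and satisfy $(\beta,\beta)=2$. Imaginary roots satisfy $(\gamma,\gamma)\le0$. The positive imaginary roots are the $W$-conjugates of the nonzero vectors $\gamma\ge0$ with connected support and $(\gamma,\alpha_v)\le0$ for all $v$. Their positive integer multiples are again imaginary roots.
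\item[(R2)] Let $\gamma$ be a root, $\beta$ a real root, and $j$ an integer between $0$ and $-(\gamma,\beta)$. Then $\gamma+j\beta$ is a root or zero. If $\gamma$ is a positive imaginary root, so is $\gamma+j\beta$.
\item[(R3)] The positive roots are the dimension vectors of the indecomposable representations of $Q$.
\end{itemize}

Fix an additive map $\theta:\Z^{Q_0}\to\C$, and let $R_\theta$ be the set of positive roots $\beta$ with $\theta(\beta)=0$. The double of $Q$ has a reverse arrow $a^*$ for each arrow $a$ of $Q$. Put $a^{**}=a$, $\epsilon(a)=1$ and $\epsilon(a^*)=-1$. For finite-dimensional $Q_0$-graded spaces $X,Y$ let
\[
C^0(X,Y):=\bigoplus_v\Hom(X_v,Y_v),\qquad C^1(X,Y):=\bigoplus_{a:v'\to v}\Hom(X_{v'},Y_v),
\]
where $a$ ranges over the arrows of the double. For $z\in C^1(Y,Z)$ and $z'\in C^1(X,Y)$ define $z\cdot z'\in C^0(X,Z)$ by
\[
(z\cdot z')_v:=\sum_{a\text{ ending at }v}\epsilon(a)\,z_az'_{a^*}.
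\]

\begin{definition}{\rm\cite{CBH}}
A \emph{module} for $(Q,\theta)$ is a graded space $X$ together with $x\in C^1(X,X)$ such that $(x\cdot x)_v=\theta(\alpha_v)I$ for all $v$. It is \emph{nilpotent} if all sufficiently long products of the maps $x_a$ vanish.
\end{definition}

These are the finite-dimensional modules over the deformed preprojective algebra. We write $\dv X$ for the dimension vector, and abbreviate $\dv X$ to $X$ inside the form $(\cdot,\cdot)$.

Two modules $(X,x)$ and $(Y,y)$ give a complex
\[
C^0(X,Y)\xrightarrow{d_0}C^1(X,Y)\xrightarrow{d_1}C^0(X,Y),\qquad
d_0\phi=y\phi-\phi x,\quad d_1z=y\cdot z+z\cdot x,
\]
with $\ker d_0=\Hom(X,Y)$ and $\ker d_1/\im d_0=\Ext^1(X,Y)$. The pairing $\omega(z,z'):=\tr(z\cdot z')$ between $C^1(X,Y)$ and $C^1(Y,X)$ is nondegenerate and skew-symmetric. Cyclicity of the trace gives
\begin{equation}\label{adjoint}
\tr\big((d_1z)\phi\big)=\omega(z,d_0\phi)\qquad\text{for }\phi\in C^0(Y,X).
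\end{equation}
So $\im d_1$ is the annihilator of $\Hom(Y,X)$. Counting dimensions yields Crawley-Boevey's formula
\begin{equation}\label{ext}
\dim\Ext^1(X,Y)=\dim\Hom(X,Y)+\dim\Hom(Y,X)-(X,Y).
\end{equation}
In particular $(S,T)\le0$ for nonisomorphic simple modules. A simple module $S$ is \emph{rigid} if $(S,S)=2$, that is, if $\Ext^1(S,S)=0$. Otherwise $(S,S)\le0$.

\begin{theorem}[Crawley-Boevey {\cite[Theorems 3.3, 1.2 and 8.1]{CB01}}]\label{cb}
\begin{itemize}
\item[(a)] Every element of $R_\theta$ is the dimension vector of a module, and hence a sum of dimension vectors of simple modules.
\item[(b)] The dimension vector of a simple module lies in $R_\theta$. If it is imaginary, it is shared by infinitely many nonisomorphic simple modules.
\item[(c)] Let $\gamma\in R_\theta$ satisfy $(\gamma,\beta)\le0$ for all $\beta\in R_\theta$, and suppose that no simple module has dimension vector $\gamma$. Then there is $g\in W$ such that $gR_\theta=R_{\theta'}$, where $\theta'=\theta\circ g^{-1}$, and one of the following holds.
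\begin{itemize}
\item[(I)] $g\gamma=r\delta$, with $r\ge2$ and $\delta\in R_{\theta'}$ imaginary.
\item[(II)] $g\gamma=\gamma_1+\gamma_2$, with $\theta'(\gamma_1)=0$. The supports of $\gamma_1$ and $\gamma_2$ are disjoint and joined by exactly one edge, and each vector has entry $1$ at its end of that edge.
\item[(III)] $g\gamma=\gamma_1+r\delta$, with $r\ge2$ and $\delta\in R_{\theta'}$ imaginary. The supports of $\gamma_1$ and $\delta$ are disjoint and joined by exactly one edge, and $\gamma_1$ has entry $1$ at its end of that edge.
\end{itemize}
\end{itemize}
\end{theorem}

The hypothesis of (c) places $\gamma$ in the set denoted by $F_\theta\setminus\Sigma_\theta$ in \cite{CB01}, and $g$ is a product of the admissible reflections used there.

If $\theta(\alpha_v)=0$, there is a rigid simple module $S_v$ of dimension vector $\alpha_v$.

\begin{theorem}[Lusztig {\cite[Sections 2 and 3]{Lu00}}, using \cite{KS}]\label{lus}
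Let $\fn$ be the subalgebra of $\fg(Q)$ generated by the $e_v$. The component of $U(\fn)$ of degree $\alpha$ has a basis $(f_Z)$ indexed by the irreducible components $Z$ of the variety of nilpotent modules for $(Q,0)$ of dimension vector $\alpha$. If $S_v$ is a submodule of every module in $Z$, or a quotient of every module in $Z$, then $f_Z\in e_vU(\fn)+U(\fn)e_v$.
\end{theorem}

Now fix a set $\mathcal I\subseteq Q_0$ such that $\theta(\alpha_i)=0$ for $i\in\mathcal I$ and the graph induced on $\mathcal I$ is a disjoint union of paths.

\begin{definition}[Strict module]
A module is \emph{strict} if no $S_i$ with $i\in\mathcal I$ is a submodule or a quotient of it.
\end{definition}

The elements $e_i,f_i,h_i$ with $i\in\mathcal I$ generate a finite-dimensional semisimple Lie algebra $\fl$. A \emph{graded $\fl$-module} is a locally finite $\fl$-module with a $\Z^{Q_0}$-grading, such that $e_i$ and $f_i$ have degrees $\alpha_i$ and $-\alpha_i$, and $h_i$ acts in degree $\beta$ as $(\beta,\alpha_i)$. Call $\beta$ \emph{dominant} if $(\beta,\alpha_i)\le0$ for all $i\in\mathcal I$. For such $\beta$, let $V_\beta$ be the irreducible graded module generated by a vector of degree $\beta$ that is killed by all $f_i$. Every graded module $E$ is a direct sum of modules $V_\beta$, and
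\begin{equation}\label{coinv}
V_\alpha\text{ is a summand of }E\iff \Big(E\Big/\sum_{i\in\mathcal I}e_iE\Big)_\alpha\ne0 .
\end{equation}
Let $\beta^+$ be the dominant conjugate of $\beta$ under the reflections in the $\alpha_i$, $i\in\mathcal I$. The Parthasarathy--Ranga Rao--Varadarajan theorem \cite{Kum} states that
\begin{equation}\label{prv}
V_{(\beta+\gamma)^+}\text{ is a summand of }V_{\beta^+}\otimes V_{\gamma^+}.
\end{equation}
A dominant vector $\alpha$ is \emph{admissible} if $V_\alpha$ is a summand of a product (\ref{product}) in which all $\beta_i,\gamma_j$ are dominant elements of $R_\theta$, the $\beta_i$ are real and distinct, and the $\gamma_j$ are imaginary.

In the rest of this section we specialize to the data of Section~\ref{sec:basic}. The vertices of $Q$ are the pairs $(s,j)$ other than $(0,1)$. The arrows are
\[
(0,\ell_0)\to\cdots\to(0,2)\qquad\text{and}\qquad (0,2)\to(s,1)\to\cdots\to(s,\ell_s)\quad(1\le s\le k).
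\]
We identify an array $b$ with the vector whose coordinate at $(s,j)$ is $\sum_{t\ge j}b_{s,t}$. We take $\theta$ to be the trace, and put
\[
\mathcal I:=\{(s,j): j\ge2,\ \xi_{s,j}=\xi_{s,j-1}\}.
\]

\begin{lemma}\label{roots}
For this quiver, Algorithm~\ref{alg} correctly recognizes the roots of $\fg(Q)$ among the nonnegative arrays, and the two definitions of admissibility agree for $w$.
\end{lemma}

\begin{proof}
Let $\varepsilon_{s,j}$ have a single entry $1$ in position $(s,j)$. Then $\alpha_{s,1}=\varepsilon_{s,1}+\varepsilon_{0,1}$, and $\alpha_{s,j}=\varepsilon_{s,j}-\varepsilon_{s,j-1}$ for $j\ge2$. Evaluating on these vectors shows that
\[
(b,b')=\sum_{s,j}b_{s,j}b'_{s,j}+\sum_{s\ge1}|b|_s|b'|_s-|b|_0|b'|_0 .
\]
For $j\ge2$ we get $(b,\alpha_{s,j})=b_{s,j}-b_{s,j-1}$, so the reflection at $(s,j)$ exchanges two adjacent entries. Also $(b,\alpha_{s,1})=r_s$, so the reflection at $(s,1)$ is the subtraction step. The two meanings of ``dominant'' agree, and so do the two meanings of $V_b$, when $e_{s,j}$ is taken to be the matrix unit of weight $\alpha_{s,j}$ in the Lie algebra of $G$.

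A positive root with $|b|_0=0$ is supported on a path. It has the form $\varepsilon_{s,j}-\varepsilon_{s,j'}$ with $j>j'$, and it is not dominant if its trace is zero. A root with $|b|_0>0$ stays positive when the entries of a row are permuted. The last entry of each row is a coordinate, so all entries of such a root are nonnegative. In particular, the dominant elements of $R_\theta$ are nonnegative arrays.

It remains to check the three outputs. A sorted nonnegative array with $|b|_0=1$ is some $\alpha_{s,1}$. If $b$ is sorted and all $r_s\le0$, then $b_{0,1}<|b|_0$. The support of $b$ then contains $(0,2)$ and is connected, so $b$ is an imaginary root by (R1). Finally, let $b$ be a root with $|b|_0\ge2$. Then $b'=b-r_s\alpha_{s,1}$ is a positive root. If $|b'|_0=0$, the form of $b'$ would give $|b|_0=r_s=-(b',\alpha_{s,1})\le1$. So $|b'|_0>0$, and $b'$ has no negative entry.
\end{proof}

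The next lemma encodes similarity classes by chains of maps, as in \cite{KP,CB03}.

\begin{lemma}\label{dict}
Some matrix similar to $F_0$ has diagonal blocks $F_1,\dots,F_k$ if and only if there is a strict module of dimension vector $w$.
\end{lemma}

\begin{proof}
Put $X_{0,1}:=\bigoplus_{s\ge1}X_{s,1}$ and $X_{s,\ell_s+1}:=0$. An element of $C^1(X,X)$ is a family of maps
\[
p_{s,j}:X_{s,j}\to X_{s,j+1},\qquad q_{s,j}:X_{s,j+1}\to X_{s,j}\qquad(0\le s\le k,\ 1\le j\le\ell_s).
\]
Set $N_{s,j}:=\xi_{s,j}I+q_{s,j}p_{s,j}$. The module relation at $(s,1)$ says that $N_{s,1}$ is the $s$-th diagonal block of $N_{0,1}$. The other relations say that $N_{s,j+1}=\xi_{s,j}I+p_{s,j}q_{s,j}$. Fix $s$ and omit it from the notation. These relations give $p_jN_j=N_{j+1}p_j$, and by induction
\begin{equation}\label{chain}
(N_j-\xi_jI)\cdots(N_j-\xi_tI)=q_j\cdots q_t\,p_t\cdots p_j\qquad(j\le t\le\ell).
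\end{equation}
For $t=\ell$ this product is zero, so the eigenvalues of $N_j$ are among $\xi_j,\dots,\xi_\ell$.

We claim that a module is strict exactly when all $q_j$ are injective and all $p_j$ are surjective. This condition clearly implies strictness. Conversely, suppose that $q_{j-1}v=0$ with $v\ne0$, and take $j$ as large as possible. Then $N_jv=\xi_{j-1}v$. Since equal terms of the list are adjacent, $\xi_j=\xi_{j-1}$. Hence $q_jp_jv=0$, and $p_jv=0$ because $q_j$ is injective. So $v$ spans a submodule $S_i$ with $i\in\mathcal I$. The transposed argument treats the $p_j$.

For a strict module of dimension vector $w$, (\ref{chain}) shows that $\prod_{j\le t}(N_{s,1}-\xi_{s,j}I)$ has rank $\sum_{j>t}w_{s,j}$ for every $t$. These ranks characterize the similarity class of $F_s$. A block diagonal similarity then turns $N_{0,1}$ into the required matrix.

Conversely, let $M_0$ be the required matrix and put $M_s=F_s$ for $s\ge1$. Let $X_{s,j}$ be the image of $\prod_{t<j}(M_s-\xi_{s,t}I)$, let $p_{s,j}$ be the restriction of $M_s-\xi_{s,j}I$, and let $q_{s,j}$ be the inclusion. This is a strict module of dimension vector $w$.
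\end{proof}

\section{Existence of strict modules}\label{sec:strict}
In this section $Q$, $\theta$ and $\mathcal I$ are again general. We show that the dimension vectors of strict modules are exactly the admissible vectors.

Both directions use an auxiliary Kac--Moody algebra. Let $\Gamma$ be a finite set of pairwise nonisomorphic simple modules that contains $S_i$ for all $i\in\mathcal I$. Let $Q_\Gamma$ be a quiver without loops, with vertex set $\Gamma$ and with $-(S,T)$ edges between $S\ne T$. Define
\[
\pi:\Z^\Gamma\to\Z^{Q_0},\qquad \pi(\alpha_S)=\dv S .
\]
If $S$ is rigid, then $(\mu,\alpha_S)=(\pi\mu,S)$ for all $\mu\in\Z^\Gamma$. Thus $\pi$ carries the reflection in $\alpha_S$ to the reflection in $\dv S$.

Let $\fn$ be the positive part of $\fg(Q_\Gamma)$, and identify the vertex $S_i$ with $i$. Let $\fu\subseteq\fn$ be the sum of the root spaces whose roots are not supported on $\mathcal I$. With the grading induced by $\pi$ and the adjoint action, $\fu$ is a graded $\fl$-module. The Poincar\'e--Birkhoff--Witt theorem gives
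\begin{equation}\label{pbw}
U(\fn)=U(\fu)\oplus\sum_{i\in\mathcal I}U(\fn)e_i,\qquad U(\fu)\cong\Sym(\fu)\ \text{ as graded $\fl$-modules}.
\end{equation}

We begin with necessity. Let $\mathcal H$ be the direct sum, over all dimension vectors, of the spaces of isomorphism-invariant constructible functions on the varieties of modules for $(Q,\theta)$. It is an associative graded algebra under the product
\[
(f*f')(Y)=\int_{Y'\subseteq Y}f(Y')f'(Y/Y')\,d\chi ,
\]
where the integral over submodules is taken with respect to the Euler characteristic \cite{Lu91,Rie}. Let $1_X$ be the indicator function of the isomorphism class of $X$, and write $S^c$ for the direct sum of $c$ copies of $S$. If $S$ is rigid, then $(1_S)^{*c}=c!\,1_{S^c}$. The following lemma adapts Lusztig's verification of the Serre relations.

\begin{lemma}\label{serre}
Let $S$ be a rigid simple module, let $X$ be a semisimple module with no summand $S$, and put $r=-(S,X)$. Then $(\operatorname{ad}1_S)^{r+1}1_X=0$ in $\mathcal H$.
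\end{lemma}

\begin{proof}
We must show that $\sum_{a+b=r+1}(-1)^a\,1_{S^a}*1_X*1_{S^b}$ vanishes at every module $Y$. The value of $1_{S^a}*1_X*1_{S^b}$ at $Y$ is the Euler characteristic of the set of filtrations $Y'\subseteq Y''\subseteq Y$ with successive quotients $S^a,X,S^b$. We may assume that such a filtration exists for some $a,b$.

Let $P$ be the sum of the submodules of $Y$ isomorphic to $S$, and let $K$ be the intersection of the kernels of all maps $Y\to S$. Since $S$ is not a composition factor of $X$, each of the filtrations satisfies $Y'=P\cap Y''$ and $Y''=K+Y'$. Hence $P\cap K\subseteq Y'\subseteq P$ and $X\cong K/(P\cap K)$. Conversely, each $Y'$ between $P\cap K$ and $P$ gives such a filtration, with $Y''=K+Y'$.

Write $P/(P\cap K)\cong S^\rho$. The filtrations are then parametrized by the Grassmannians of $\C^\rho$, and the alternating sum is $\pm\sum_j(-1)^j\binom{\rho}{j}$. This is zero unless $\rho=0$. If $\rho=0$, then $Y'=P$ and $Y''=K$, so $\dim\Hom(S,Y)+\dim\Hom(Y,S)=r+1$. But $(S,Y)=2(r+1)-r$, and (\ref{ext}) gives $\dim\Ext^1(S,Y)=-1$, which is impossible.
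\end{proof}

Suppose that all members of $\Gamma$ are rigid, so that $\pi$ preserves the forms. Let $\gamma\in R_\theta$ be imaginary, with $(\gamma,S)\le0$ for all $S\in\Gamma$, and put
\[
L(\gamma):=U(\fn)\Big/\sum_{S\in\Gamma}U(\fn)\,e_S^{\,1-(\gamma,S)} .
\]
By \cite[Corollary~10.4]{Kac}, this is the integrable lowest weight module of $\fg(Q_\Gamma)$ on whose generator $h_S$ acts as $(\gamma,S)$. Placing the generator in degree $\gamma$ makes it a graded $\fl$-module.

\begin{lemma}\label{degrees}
Suppose that all members of $\Gamma$ are rigid.
\begin{itemize}
\item[(a)] Every degree that occurs in $L(\gamma)$ is an imaginary element of $R_\theta$.
\item[(b)] Every degree that occurs in $\fu$ lies in $R_\theta$. If the degree is a real root, its component has dimension one.
\end{itemize}
\end{lemma}

\begin{proof}
All degrees in question are nonzero, nonnegative and annihilated by $\theta$.

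(a) Let $\mu$ be a weight of $L(\gamma)$ other than the lowest one. For some $S$, $\mu-\alpha_S$ is a weight. Let $\mu-j\alpha_S$, $j\ge1$, be the bottom of the $\alpha_S$-string through $\mu$, and let $\gamma'$ be its degree. By induction on the height, $\gamma'$ is an imaginary root. Integrability gives $j\le-(\gamma',S)$. So the degree $\gamma'+j\dv S$ of $\mu$ is an imaginary root by (R2).

(b) If $\mu$ is a positive root of $\fg(Q_\Gamma)$ that is not simple, then some $\mu-\alpha_S$ is a root, and the $\alpha_S$-string through $\mu$ consists of positive roots. The same induction, starting from the simple roots, shows that $\pi\mu$ is a root.

Now let $\mu,\mu'$ be positive roots with the same real image. Then $(\mu,\mu)=2$, so $\mu$ is real and its root space has dimension one. Choose $g$ in the Weyl group of $Q_\Gamma$ with $g\mu=\alpha_S$. The root $g\mu'$ has image $\dv S$, so it is positive. Since $(g\mu',\alpha_S)=2$, its coefficient at $S$ is positive. Thus $g\mu'-\alpha_S$ is a nonnegative vector with image zero, and $\mu'=\mu$.
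\end{proof}

\begin{lemma}\label{necessary}
The dimension vector of a strict module is admissible.
\end{lemma}

\begin{proof}
Let $Y\ne0$ be strict, with dimension vector $\alpha$. Choose a simple submodule $T$, and let $X_1\cong T^c$ be the sum of all submodules isomorphic to $T$. No other submodule of $Y$ is isomorphic to $X_1$. Repeating this in $Y/X_1$, we obtain modules $X_1,\dots,X_t$, each a power of a simple module, such that
\[
f:=1_{X_1}*\cdots*1_{X_t}\quad\text{satisfies}\quad f(Y)=1 .
\]

Let $\Gamma$ consist of the $S_i$, $i\in\mathcal I$, and the rigid composition factors of $Y$. The Serre relations define $\fn$ \cite[Theorem~9.11]{Kac}. So by Lemma~\ref{serre}, $e_S\mapsto1_S$ extends to a homomorphism $U(\fn)\to\mathcal H$.

Let $X'_1,\dots,X'_l$ be those $X_j$, in their original order, whose simple module is not rigid. Their dimension vectors $\delta_1,\dots,\delta_l$ are imaginary elements of $R_\theta$. By Lemma~\ref{serre} there are maps $L(\delta_j)\to\mathcal H$ that send the generator to $1_{X'_j}$ and carry the action of $e_S$ to $\operatorname{ad}1_S$. Multiplication in $\mathcal H$ gives a graded linear map
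\[
\psi:E\to\mathcal H,\qquad E:=L(\delta_1)\otimes\cdots\otimes L(\delta_l)\otimes U(\fu),
\]
such that $\psi(e_iz)=1_{S_i}*\psi(z)-\psi(z)*1_{S_i}$ for $i\in\mathcal I$.

In the product $f$, move all factors $1_S$ with $S\in\Gamma$ to the right by taking commutators. Together with (\ref{pbw}), this shows that
\[
f\in\psi(E)+\sum_{i\in\mathcal I}\mathcal H*1_{S_i}.
\]
Since $Y$ is strict, every function in $1_{S_i}*\mathcal H$ or in $\mathcal H*1_{S_i}$ vanishes at $Y$. Hence the linear form $z\mapsto\psi(z)(Y)$ is nonzero on $E_\alpha$ and vanishes on $\sum e_iE$. By (\ref{coinv}), $\alpha$ is dominant and $V_\alpha$ is a summand of $E$.

By Lemma~\ref{degrees}, each $L(\delta_j)$ is a sum of modules $V_\gamma$ with $\gamma\in R_\theta$ imaginary. Also, $\fu$ is a sum of modules $V_\beta$ with $\beta\in R_\theta$, in which a real $\beta$ occurs at most once. Since $U(\fu)\cong\Sym(\fu)$ and $\Sym^cV_\gamma\subseteq V_\gamma^{\otimes c}$, every irreducible summand of $E$ occurs in a product (\ref{product}).
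\end{proof}

For the converse we first relate roots to simple modules. Let $W_\theta\subseteq W$ be generated by the reflections in the dimension vectors of all rigid simple modules. This group preserves $\theta$ and permutes the imaginary elements of $R_\theta$. Call such an element \emph{primitive} if it is not a sum of two or more imaginary elements of $R_\theta$. Primitivity is preserved by $W_\theta$.

\begin{lemma}\label{conjugate}
Every real $\beta\in R_\theta$ is $W_\theta$-conjugate to the dimension vector of a rigid simple module. Every primitive $\gamma\in R_\theta$ is $W_\theta$-conjugate to the dimension vector of a simple module that is not rigid.
\end{lemma}

\begin{proof}
By Theorem~\ref{cb}(a), $(\beta,T)\le0$ whenever $\beta\in R_\theta$ and $T$ is simple but not rigid.

Let $\beta$ be real. Since $(\beta,\beta)>0$, some simple module $S$ has $c:=(\beta,S)>0$, and $S$ is rigid. If the root $\beta-c\dv S$ is positive, we use induction on the height. Otherwise $c\dv S=\beta+\beta'$ with $\beta'\in R_\theta$. Write $\beta$ and $\beta'$ as sums of dimension vectors of simple modules. Pairing with $S$ shows that $S$ occurs at least $c$ times in total, so nothing else occurs. Thus $\beta$ is a multiple of $\dv S$, and hence equal to it.

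Let $\gamma$ be primitive. We may assume that it has least height in its $W_\theta$-orbit. Then $(\gamma,S)\le0$ for all simple $S$, and so $(\gamma,\beta)\le0$ for all $\beta\in R_\theta$. Suppose that no simple module has dimension vector $\gamma$, and apply Theorem~\ref{cb}(c). It suffices to write $g\gamma$ as a sum of two or more imaginary elements of $R_{\theta'}$, since this contradicts primitivity. Case (I) is immediate.

In cases (II) and (III), take an indecomposable representation of $Q$ of dimension vector $g\gamma$, and restrict it to the support of $\gamma_1$. If the restriction decomposed, one summand would vanish at the end of the joining edge and would split off the whole representation. So $\gamma_1\in R_{\theta'}$ by (R3).

In case (II) we have $(\gamma_1,\gamma_1)=(g\gamma,\gamma_1)+1\le1$, so $\gamma_1$ is imaginary. The same holds for $\gamma_2$. In case (III) we are done if $\gamma_1$ is imaginary. If it is real, then $(\delta,\gamma_1)<0$, and $\delta+\gamma_1$ is an imaginary root by (R2). Then $g\gamma=(\delta+\gamma_1)+(r-1)\delta$.
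\end{proof}

In the next lemma the members of $\Gamma$ need not be rigid.

\begin{lemma}\label{transfer}
If $(Q_\Gamma,0)$ has a strict nilpotent module of dimension vector $\mu$, then $(Q,\theta)$ has a strict module of dimension vector $\pi\mu$.
\end{lemma}

\begin{proof}
In the symplectic space $\bigoplus_{S,T\in\Gamma}C^1(S,T)$, the subspace $\im d_0$ is isotropic, and its orthogonal space is $\ker d_1$ by (\ref{adjoint}). We can therefore choose decompositions
\[
C^1(S,T)=\im d_0\oplus H(S,T)\oplus K(S,T),\qquad \ker d_1=\im d_0\oplus H(S,T),
\]
such that
\begin{equation}\label{orth}
\omega\big(K(S,T),\,H(T,S)\oplus K(T,S)\big)=0 .
\end{equation}
Indeed, choose the spaces $H$ first, and then a graded Lagrangian complement $K$ of $\im d_0$ in $H^\perp$. For $S\ne T$ we have $\dim H(S,T)=-(S,T)$, and $\omega$ pairs $H(S,T)$ perfectly with $H(T,S)$. Choose bases $(\eta_b)$ of these spaces, indexed by the arrows $b:S\to T$ of the double of $Q_\Gamma$, so that $\omega(\eta_b,\eta_{b^*})=\epsilon(b)$ and all other pairings vanish.

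Let $(N,u)$ be the given module. Let $Y=\bigoplus_SS\otimes N_S$, with its semisimple module structure $x$. Then
\[
C^j(Y,Y)=\bigoplus_{S,T}C^j(S,T)\otimes\Hom(N_S,N_T)\qquad(j=0,1),
\]
and the differentials defined by $x$ act on the first factors. Let $\tau:C^0(Y,Y)\to\bigoplus_S\End(N_S)$ take the trace of the first factor in the terms with $S=T$, and annihilate the other terms. By (\ref{adjoint}) and Schur's lemma, $d_1$ maps $K_N:=\bigoplus K(S,T)\otimes\Hom(N_S,N_T)$ bijectively onto $\ker\tau$.

Put $z=\sum_b\eta_b\otimes u_b$. For every $z'\in K_N$, (\ref{orth}) gives
\[
\tau\big((z+z')\cdot(z+z')\big)=\tau(z\cdot z)=u\cdot u=0 .
\]
So $\Phi(z'):=-d_1^{-1}\big((z+z')\cdot(z+z')\big)$ defines a map $K_N\to K_N$. Let $J^t\subseteq\End(N)$ be spanned by the products of at least $t$ maps $u_b$. The map $\Phi$ preserves the elements whose second factors lie in $J^2$. If two such elements agree modulo $J^t$, their images agree modulo $J^{t+1}$. Since $J^t=0$ for large $t$, iteration gives a fixed point $z'$ with second factors in $J^2$. As $d_1z=0$, the element $y=x+z+z'$ satisfies
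\[
y\cdot y=x\cdot x+d_1z'+(z+z')\cdot(z+z')=x\cdot x .
\]
Thus $(Y,y)$ is a module of dimension vector $\pi\mu$.

To prove strictness, let $\phi:S_i\to(Y,y)$ be a nonzero homomorphism with $i\in\mathcal I$. Regard $\phi$ as an element of $\bigoplus_TC^0(S_i,T)\otimes N_T$. It satisfies
\begin{equation}\label{hom}
d_0\phi+z\phi+z'\phi=0 .
\end{equation}
Let $N^0=0$ and $N^t=\{v\in N:J^tv=0\}$. Take the least $t$ such that the second factors of $\phi$ lie in $N^t$. Modulo $N^{t-1}$, equation (\ref{hom}) reads $d_0\phi\equiv0$. By Schur's lemma, $\phi\equiv I\otimes v$ for some $v\in N_{S_i}\cap N^t$ outside $N^{t-1}$. If $t\ge2$, then modulo $N^{t-2}$ the equation reads
\[
d_0\phi+\sum_b\eta_b\otimes u_bv\equiv0 .
\]
Since $\im d_0\cap H=0$, all $u_bv$ lie in $N^{t-2}$. Then $v\in N^{t-1}$, a contradiction. So $t=1$, and $v$ spans a submodule of $N$ at the vertex $i$, contrary to the strictness of $N$.

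A homomorphism $(Y,y)\to S_i$ lies in $\bigoplus_TC^0(T,S_i)\otimes N_T^*$. The same argument, with the filtration of $N^*$ by the spaces $\{v:vJ^t=0\}$, shows that it is zero.
\end{proof}

\begin{theorem}[Strict modules]\label{strict}
Let $Q$ be a finite quiver without loops and let $\theta:\Z^{Q_0}\to\C$ be additive. Let $\mathcal I$ be a set of vertices that induces a disjoint union of paths, with $\theta(\alpha_i)=0$ for $i\in\mathcal I$. Then a strict module of dimension vector $\alpha$ exists if and only if $\alpha$ is admissible.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{necessary}. Suppose that $V_\alpha$ is a summand of (\ref{product}). Every imaginary element of $R_\theta$ is a sum of primitive ones, and $\gamma^+$ is primitive when $\gamma$ is. By (\ref{prv}) we may therefore assume that all $\gamma_j$ are primitive. Lemma~\ref{conjugate} gives
\[
\beta_l=g_l(\dv S'_l),\qquad \gamma_j=g'_j(\dv T_j),\qquad g_l,g'_j\in W_\theta,
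\]
with $S'_l$ simple and rigid, and $T_j$ simple and not rigid. By Theorem~\ref{cb}(b), the $T_j$ can be chosen pairwise nonisomorphic, even if some $\gamma_j$ coincide.

Write each $g_l$ and $g'_j$ as a product of reflections in rigid simple modules. Let $\Gamma$ consist of these modules, the $S'_l$, the $T_j$, and the $S_i$ with $i\in\mathcal I$. Apply the same products of reflections to $\alpha_{S'_l}$ and $\alpha_{T_j}$ in $\Z^\Gamma$. This gives real roots $\mu_l,\nu_j$ of $\fg(Q_\Gamma)$ with $\pi\mu_l=\beta_l$ and $\pi\nu_j=\gamma_j$. They are positive because their images are. They are distinct, because the $\beta_l$ are distinct and $\nu_j$ is the only one that involves the vertex $T_j$.

Let $\mu$ be any of these roots. For $i\in\mathcal I$ we have $(\mu,\alpha_i)\le0$. So $\mu$ is not supported on $\mathcal I$, and $(\mu-\alpha_i,\mu-\alpha_i)\ge4$. A root vector for $\mu$ therefore lies in $\fu$ and is killed by every $f_i$. It follows that $\fu$ contains
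\[
V_{\beta_1}\oplus\cdots\oplus V_{\beta_p}\oplus V_{\gamma_1}\oplus\cdots\oplus V_{\gamma_q}.
\]
Hence $U(\fu)\cong\Sym(\fu)$ contains (\ref{product}), and so it contains $V_\alpha$. By (\ref{pbw}),
\[
U(\fn)\Big/\sum_{i\in\mathcal I}\big(e_iU(\fn)+U(\fn)e_i\big)\ \cong\ U(\fu)\Big/\sum_{i\in\mathcal I}[e_i,U(\fu)] .
\]
By (\ref{coinv}), this space is nonzero in some degree $\alpha'\in\Z^\Gamma$ with $\pi\alpha'=\alpha$.

Apply Theorem~\ref{lus} to $Q_\Gamma$. Some basis element $f_Z$ of degree $\alpha'$ is nonzero in the quotient. So for each $i\in\mathcal I$, the modules in $Z$ that have $S_i$ as a submodule form a proper closed subset of $Z$, and so do those that have it as a quotient. Since $Z$ is irreducible, it contains a strict module. Lemma~\ref{transfer} completes the proof.
\end{proof}

\section{Elementary divisors of system matrices}\label{sec:main}
We return to the notation of Section~\ref{sec:basic}.

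\begin{theorem}[Prescribed diagonal blocks]\label{main}
Let $F_0,\dots,F_k$ be complex square matrices of sizes $n_s\ge1$ with $n_0=n_1+\dots+n_k$, and let $w$ be their Weyr array. The following are equivalent.
\begin{itemize}
\item[(a)] Some matrix similar to $F_0$ has the diagonal blocks $F_1,\dots,F_k$.
\item[(b)] There is a matrix polynomial $P(\lam)=[P_{st}(\lam)]_{s,t=1}^k$ with strictly proper coupling, of some block sizes and degrees, such that $P$ has the elementary divisors of $F_0$ and each $P_{ss}$ has those of $F_s$.
\item[(c)] The array $w$ is admissible in the sense of Definition~\ref{adm}.
\end{itemize}
\end{theorem}

\begin{proof}
If $M$ is as in (a), then $\lam I-M$ satisfies (b). Lemma~\ref{model} and a block diagonal similarity show that (b) implies (a). The equivalence of (a) and (c) follows from Lemmas~\ref{roots} and~\ref{dict} and Theorem~\ref{strict}.
\end{proof}

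\begin{corollary}[Coupled Fiedler pencils]\label{fiedler}
Let $A(\lam)$ and $D(\lam)$ have positive degrees and nonsingular leading coefficients, and let $L_\sigma$ and $T_\sigma$ be Fiedler pencils of them. Let $F_1$ and $F_2$ be matrices with the elementary divisors of $A$ and $D$, and let $F_0$ have size $nd_A+md_D$.
\begin{itemize}
\item[(a)] There are constant matrices $\mathcal B,\mathcal C$ for which (\ref{pencil}) has the elementary divisors of $F_0$ if and only if $w$ is admissible.
\item[(b)] If $\mathcal S(\lam)$ in (\ref{sys}) has the elementary divisors of $F_0$ for some constant $B,C$, then $w$ is admissible. The converse holds if $d_A=d_D=1$.
\end{itemize}
\end{corollary}

\begin{proof}
The pencils $L_\sigma$ and $T_\sigma$ are linearizations \cite{DDM}, with nonsingular leading coefficients $E_1$ and $E_2$. After replacing $F_1,F_2$ by similar matrices, we have $L_\sigma=E_1(\lam I-F_1)$ and $T_\sigma=E_2(\lam I-F_2)$. The pencils (\ref{pencil}) are then the pencils $\diag(E_1,E_2)(\lam I-M)$, where $M$ is any matrix with diagonal blocks $F_1,F_2$. This proves (a).

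Since $A^{-1}$ and $D^{-1}$ are strictly proper, $\mathcal S$ has strictly proper coupling. This gives the first part of (b). The second part is (a) with $L_\sigma=A$ and $T_\sigma=D$.
\end{proof}

The criterion also gives a simple sufficient condition, valid for all eigenvalues and all sizes of Jordan blocks.

\begin{corollary}\label{simple}
Suppose that $\tr F_0=\tr F_1+\dots+\tr F_k$. If $w$ is a root, then some matrix similar to $F_0$ has the diagonal blocks $F_1,\dots,F_k$. In particular this holds if
\[
\iota(F_0)+\iota(F_s)\le n_0-n_s\qquad(s=1,\dots,k),
\]
where $\iota(F)$ is the largest geometric multiplicity of an eigenvalue of $F$.
\end{corollary}

\begin{proof}
Take the single factor $V_w$ in (\ref{product}). The number $\iota(F_s)$ is the largest entry in row $s$ of $w$. So under the stated inequalities, Algorithm~\ref{alg} returns ``imaginary root'' at its first pass.
\end{proof}

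\begin{example}\rm
A dominant root of trace zero with $|b|_0=1$ pairs a run of some row $s\ge1$ with the run of row $0$ for the same eigenvalue. Then $V_b=E_s\otimes E_0$, where $E_s$ and $E_0$ are the standard representations for these runs. Cauchy's formula gives
\[
\Sym(E_s\otimes E_0)=\bigoplus_\mu\mathbb S_\mu E_s\otimes\mathbb S_\mu E_0,
\]
where $\mathbb S_\mu$ is the Schur functor. Let $k=2$ and use only these roots. Then $V_w$ occurs exactly when, for every eigenvalue, the Littlewood--Richardson coefficient of the three Weyr characteristics is nonzero. This is the known condition for a block triangular completion \cite{Kle,Ful}. The remaining roots account for coupling in both directions.
\end{example}

\begin{example}\rm
Let $k=2$ and $n_2=1$. By Algorithm~\ref{alg}, the roots with $|b|_2=0$ are those with $|b|_0=1$. An array with $|b|_2=1$ is a root exactly when all its entries are $0$ or $1$. A product (\ref{product}) containing $V_w$ has exactly one factor of the second kind, and this factor is a tensor product of exterior powers. By the formulas of Cauchy and Pieri, $w$ is admissible if and only if $\theta(w)=0$ and, for every eigenvalue, the Weyr characteristics of $F_0$ and $F_1$ differ by at most one in each term. This recovers the interlacing theorem of \cite{Sa,Tho} for a border of width one.
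\end{example}

\begin{example}\rm
Let $F_1$ and $F_2$ be nilpotent of size $2$, and let $F_0$ have characteristic polynomial $(\lam^2-1)^2$. Let $j\in\{0,\dots,4\}$ be the total number of Jordan blocks of size $2$ in the three matrices. Take four runs of length two. Then $V_w$ is a tensor product of $j$ factors $\Lambda^2\C^2$ and $4-j$ factors $\Sym^2\C^2$.

Only roots with $|b|_0=2$ or $4$ can be used. There is one dominant root of trace zero with $|b|_0=2$. It is real, and $V_b=(\C^2)^{\otimes4}$. The module $\Sym^2V_b$ contains $V_w$ exactly when $j$ is even. A root with $|b|_0=4$ must be $w$ itself, and $w$ is a root exactly when $j\ge3$. Hence
\[
\text{the completion exists}\iff j\ne1 .
\]
For $j=1$, the trace condition and the interlacing inequalities hold, and there is a solution in the closures of the three similarity classes. None of these tests detects the obstruction.
\end{example}

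\begin{remark}\rm
The converse in Corollary~\ref{fiedler}(b) fails in general for higher degrees. Let $n=m=1$, and let $A,D$ be monic with $d_A,d_D\ge2$. Then $\det\mathcal S-AD$ is constant. By Corollary~\ref{simple}, however, the determinant of (\ref{pencil}) can be any polynomial that differs from $AD$ in degrees at most $d_A+d_D-2$. We do not solve the problem for (\ref{sys}) with fixed sizes and higher degrees, or for pencils (\ref{pencil}) with singular leading coefficients. We also make no claim that admissibility can be tested in polynomial time.
\end{remark}

\begin{remark}\rm
The chain argument of Lemma~\ref{dict} applies to each arm of the star-shaped quiver of \cite{CB03}. For that quiver, Theorem~\ref{strict} decides whether there are complex matrices in prescribed similarity classes with sum zero, without requiring irreducibility and without passing to closures.
\end{remark}

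\section{Conclusions}
We have given a finite necessary and sufficient condition for the existence of a complex matrix with prescribed Jordan form and prescribed diagonal blocks. It determines the elementary divisors that arise when two Fiedler pencils with nonsingular leading coefficients are coupled by arbitrary constant blocks. It also determines how the elementary divisors of a system matrix with strictly proper coupling are related to those of its diagonal blocks, when sizes and degrees are free.

\end{document}
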